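# Sharp Efficiency Bounds for Least Squares Estimation of Multivariate Stochastic Volatility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares on log-squared returns is a fast way to estimate multivariate stochastic volatility models. We determine how much precision it gives up in the worst case. We consider stationary models without leverage, with an invertible autoregressive matrix and a smooth unknown innovation law, as the sample size grows for each fixed dimension $p$. No regular estimator can beat the Whittle covariance in which the noise covariance $\Sigma_\zeta$ is replaced by $J^{-1}$, where $J$ is the Fisher information of one return vector about its log-volatilities. The standard errors of optimally weighted least squares can therefore be divided by at most $\lambda_{\max}(J\Sigma_\zeta)$, and this factor is sharp. At Gaussian innovations it equals $\pi^2/4$ for one series and can be of order $p$ for $p$ series. For Gaussian innovations whose correlation matrix has smallest eigenvalue at least $\lambda$, conditioning on the signs of the returns reduces the worst case to at most 21 if $\lambda\ge1/2$, and to $p^{(1-2\lambda)/(1-\lambda)}$, up to logarithms, if $\lambda<1/2$. No other linearizing transformation does better.

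## 1 Introduction

The multivariate stochastic volatility (MSV) model of Harvey, Ruiz, and Shephard (1994) describes the log-volatilities of several assets by a latent Gaussian autoregression. Its likelihood is an integral over the whole latent path, and two kinds of estimators have been developed in response.

The first kind handles the integral by simulation, as in Jacquier, Polson, and Rossi (1994) and Kim, Shephard, and Chib (1998). The second takes logarithms of squared returns, which makes the model linear, and uses only their autocovariances. It includes the quasi-maximum likelihood (QML) estimator studied by Ruiz (1994) and the two-step least squares estimator of Poignard and Asai (2022). The latter authors adapt the regressions of Hannan and Rissanen (1982) to many series, penalize the first step, and derive an asymptotic covariance for the second. They present the procedure as fast and efficient, which raises the question of how much smaller that covariance could be made.

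The obstacle is the lack of a benchmark, because the Fisher information of the model has no known closed form. Existing comparisons rest on simulation, as in Andersen, Chung, and Sørensen (1999), or on the variances of particular moment estimators, as in Dhaene and Vergote (2003). Neither approach limits what another estimator might achieve. The posterior Cramér–Rao bound of Tichavský, Muravchik, and Nehorai (1998) is designed for the latent state. Results on the Gaussian law as the least favorable noise, reviewed by Park, Serpedin, and Qaraqe (2012), bound the information from the opposite side.

The objective of this paper is to supply the benchmark. Our contributions are as follows.

1. We prove an explicit lower bound for all estimators of the volatility dynamics. As in Poignard and Asai (2022), the innovation law is unknown. We require it to be smooth, and the autoregressive matrix to be invertible.
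2. We find the exact worst-case efficiency loss of optimally weighted least squares, for every such law. For one series with Gaussian innovations, the loss in standard error is $\pi^2/4$. If normality is known, the corresponding constant for QML is $3\pi^2/4$.
3. At Gaussian innovations we determine how the worst-case loss depends on $p$. It is of order $p$. A correction based on the signs of the returns makes it bounded over all correlation matrices with smallest eigenvalue at least $\lambda$ if and only if $\lambda\ge1/2$.

The lower bound builds on the projection argument behind the inequality of Stam (1959). Its second-order version for scalar variables is due to Lions and Toscani (1995); see Bobkov (2024). We extend it to a Gaussian process observed in noise, and show that the non-Gaussian terms vanish asymptotically along a suitable perturbation of the noise law. Pseudo-observations built from scores, which appear in the proof, were used for local approximations by Müller and Petalas (2010). Harvey and Shephard (1996) conditioned on signs to identify leverage, and our corrected series is the equivariant estimator of Pitman (1939) applied date by date. To our knowledge, the bound, the sharp constants and the threshold are new.

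Section 2 defines the model and the estimators. Section 3 states the results, Section 4 evaluates them in examples, and Section 5 concludes. The proofs are in the Appendix.

***Notations.*** We write $A\preceq B$ when $B-A$ is positive semidefinite, $\|A\|_F$ for the Frobenius norm, $A\circ B$ for the entrywise product, and $\iota$ for the vector of ones. Logarithms, squares and signs of vectors are taken entrywise. For a function $G$ of the frequency, $\int G$ means $(2\pi)^{-1}\int_{-\pi}^{\pi}G(\omega)d\omega$, and its coefficients are defined by $G(\omega)=\sum_kG_ke^{-ik\omega}$.

## 2 Least squares framework for MSV

### 2.1 Framework

We observe $y_1,\dots,y_T\in\mathbb R^p$ from the stationary model

$$y_t=\operatorname{diag}(e^{h_t/2})\,\varepsilon_t,\qquad h_t=\mu+\alpha_t,\qquad \alpha_{t+1}=\Phi\alpha_t+\eta_t .$$

The $\eta_t$ are i.i.d. $\mathcal N(0,\Sigma_\eta)$. The $\varepsilon_t$ are i.i.d., independent of $(\eta_t)$, with mean zero, unit variances and correlation matrix $\Gamma$. Put $y^\ell_t=\log y_t^2$, $s_t=\operatorname{sign}(y_t)$ and $z_t=\mu+\log\varepsilon_t^2$. Then

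$$y_t^\ell=\alpha_t+z_t ,$$

and the pairs $(z_t,s_t)$ are i.i.d. and independent of $(\alpha_t)$. Their density $q(z,s)$ is the nuisance parameter. It determines $\mu$ and the law of $\varepsilon_t$.

**Assumption 1.** The parameter $\theta$ lists the free entries of $\Phi$ and $\operatorname{vech}(\Sigma_\eta)$. Any other entries are known. The matrix $\Phi$ is invertible with spectral radius below one, and $\Sigma_\eta$ is positive definite.

**Assumption 2.** The density $q$ is positive and twice continuously differentiable in $z$, and $\nabla q/q$ and $\nabla^2q/q$ belong to $L^2(q)$. Moreover $\mathbb E\|z_t\|^4<\infty$, $\mathbb E[e^{z_{it}}]<\infty$ and $\mathbb E[s_{it}e^{z_{it}/2}]=0$ for every $i$.

The last two conditions say that the innovations have finite variance and mean zero. Nondegenerate Gaussian laws satisfy Assumption 2, as do Student laws with more than two degrees of freedom.

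Define $\xi_t=-(\nabla q/q)(z_t,s_t)$ and

$$J=\mathbb E[\xi_t\xi_t^\top],\qquad \Sigma_\zeta=\operatorname{Var}(z_t),\qquad \Sigma_*=\mathbb E[\operatorname{Var}(z_t\mid s_t)].$$

Integration by parts gives $\mathbb E[\xi_t\mid s_t]=0$ and $\mathbb E[z_t\xi_t^\top]=I_p$. Thus $J$ is invertible, and $z_t-\mathbb E[z_t\mid s_t]-J^{-1}\xi_t$ has variance $\Sigma_*-J^{-1}$. Hence

$$J^{-1}\preceq\Sigma_*\preceq\Sigma_\zeta .\tag{1}$$

Let $\Sigma_\alpha=\operatorname{Var}(\alpha_t)$ and $C_k=\mathbb E[\alpha_t\alpha_{t-k}^\top]$, so that $C_k=\Phi^k\Sigma_\alpha$ for $k\ge0$. Let $f(\omega)=\sum_kC_ke^{-ik\omega}$, and let $\dot f_v$ be its derivative with respect to $\theta$ in the direction $v$. For positive definite $R$, define

$$v^\top\mathbb I(R)v=\min_{\Delta}\ \frac12\int\operatorname{tr}\Big[\big\{(f+R)^{-1}(\dot f_v+\Delta)\big\}^2\Big],\qquad \mathbb V(R)=\mathbb I(R)^{-1},\tag{2}$$

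where $\Delta$ ranges over real symmetric matrices. Thus $\mathbb V(R)$ is the Whittle covariance for $\alpha_t$ observed in Gaussian white noise with unknown covariance $R$.

The inverse exists. If $\dot f_v+\Delta=0$, then $\dot C_1=\dot C_2=0$, and this forces $v=0$ because $\Phi=C_2C_1^{-1}$ and $\Sigma_\alpha=\Phi^{-1}C_1$. The minimizer $\Delta_v$ is linear in $v$, and its first-order condition is

$$\int G^v=0,\qquad G^v=(f+R)^{-1}(\dot f_v+\Delta_v)(f+R)^{-1}.\tag{3}$$

Let $\mathcal G$ be the set of functions $g(z,s)$, smooth and compactly supported in $z$, that are orthogonal in $L^2(q)$ to $1$ and to every $s_ie^{z_i/2}$. For $g\in\mathcal G$ and small $\tau$, the path

$$\theta_\tau=\theta+\tau v,\qquad q_\tau=(1+\tau g)q\tag{4}$$

satisfies both assumptions. Taking $\tau=T^{-1/2}$ gives a *local sequence*. An estimator is *regular* if its error, multiplied by $\sqrt T$, has the same limit law along all local sequences.

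### 2.2 The estimators

Call a map $\mathcal W$ *linearizing* if $\mathcal W(\operatorname{diag}(e^{h/2})\varepsilon)=h+\mathcal W(\varepsilon)$ for all $h$ and all $\varepsilon$ with nonzero entries. Taking $\varepsilon\in\{\pm1\}^p$ shows that these are exactly the maps $y_t\mapsto y^\ell_t-c(s_t)$. We normalize $c$ so that $\mathbb E[z_t-c(s_t)]=0$.

The transformed series is $\alpha_t$ plus i.i.d. noise with covariance $R_c=\operatorname{Var}(z_t-c(s_t))\succeq\Sigma_*$. The usual choice is a constant $c$, which gives $R_c=\Sigma_\zeta$. The *sign correction* $c(s)=\mathbb E[z_t\mid s_t=s]$ gives $R_c=\Sigma_*$.

**Step 1.** Take an estimator with $\widehat c-c=O_p(T^{-1/2})$ along local sequences. Put $\widehat x_t=y_t^\ell-\widehat c(s_t)$ and $\widehat C_k=T^{-1}\sum_{t>k}\widehat x_t\widehat x_{t-k}^\top$.

**Step 2.** Compute $\widetilde\Phi=\widehat C_2\widehat C_1^{-1}$, $\widetilde\Sigma_\alpha=\widetilde\Phi^{-1}\widehat C_1$ and $\widetilde\Sigma_\eta=\widetilde\Sigma_\alpha-\widetilde\Phi\widetilde\Sigma_\alpha\widetilde\Phi^\top$. Let $\widetilde\theta$ list their entries in the free positions, and put $\widetilde R=\widehat C_0-C_0(\widetilde\theta)$.

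**Step 3.** Let $G^j$ be (3) for the $j$th coordinate direction. Evaluating $\mathbb V$ and $G^j$ at $(\widetilde\theta,\widetilde R)$, set

$$\widehat\theta=\widetilde\theta+\widetilde{\mathbb V}\,\Big(\sum_{k\ge1}\operatorname{tr}\big[(\widetilde G^j_k)^\top\{\widehat C_k-C_k(\widetilde\theta)\}\big]\Big)_j .$$

These quantities are defined with probability tending to one. We call $\widehat\theta$ the *weighted least squares* estimator.

For constant $c$, Step 1 uses the sample mean. For the sign correction it can use the sample mean within each sign pattern. At Gaussian innovations the $2^p$ cell means can be avoided: estimate $\Gamma_{ij}$ by $\sin(\frac{\pi}{2T}\sum_ts_{it}s_{jt})$, compute $\mathbb E[\log\varepsilon_t^2\mid s_t]$ under the fitted normal law, and recenter.

More generally, call an estimator of $a^\top\theta$ *second-order* if it equals $\mathcal H(\widehat C_0,\dots,\widehat C_K)+o_p(T^{-1/2})$, where $\mathcal H$ is continuously differentiable and

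$$\mathcal H\big(C_0(\theta')+R',C_1(\theta'),\dots,C_K(\theta')\big)=a^\top\theta'\quad\text{for all }(\theta',R')\text{ near }(\theta,R_c).\tag{5}$$

The estimator of Poignard and Asai (2022) is an example when its first step is an unpenalized VAR of fixed order $m$, with coefficients $\widehat\Psi_i$. Its second step regresses $y^\ell_t$ on a constant, $y^\ell_{t-1}$ and the lagged residual. Fitted values and residuals are orthogonal, so the coefficient of $y^\ell_{t-1}$ is

$$\widehat\Phi^{\rm two}=\Big(\sum_{i=1}^m\widehat C_{i+1}\widehat\Psi_i^\top\Big)\Big(\sum_{i=1}^m\widehat C_i\widehat\Psi_i^\top\Big)^{-1}+O_p(T^{-1}).\tag{6}$$

The inverted matrix converges to the variance of the linear predictor, which is nonsingular because $C_1$ is. Condition (5) follows from $C_{i+1}=\Phi C_i$.

## 3 Asymptotic properties

Limits are taken as $T\to\infty$ with $p$ fixed. Section 3.3 studies how the limiting variances depend on $p$.

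### 3.1 A lower bound for all estimators

**Theorem 1.** *Under Assumptions 1 and 2, every estimator $\widehat\beta_T$ of $a^\top\theta$ satisfies*

$$\sup_{v,\;g\in\mathcal G,\;n>0}\ \liminf_{T\to\infty}\ \sup_{|\tau|\le n/\sqrt T}T\,\mathbb E_\tau\big(\widehat\beta_T-a^\top\theta_\tau\big)^2\ \ge\ a^\top\mathbb V(J^{-1})a ,$$

*where $\mathbb E_\tau$ refers to the path (4). If $\widehat\beta_T$ is regular, the variance of its limit law is at least $a^\top\mathbb V(J^{-1})a$.*

**Remark.**

(i) The first statement covers Bayesian and penalized estimators, and estimators that use the signs. By Assumption 1, it also covers an oracle that knows the zeros of $\Phi$ and $\Sigma_\eta$.

(ii) The proof writes the score as the conditional expectation of a Gaussian score evaluated at the pseudo-observations $\alpha_t+J^{-1}\xi_t$, plus terms involving one date at a time. By (3), a perturbation of $q$ makes those extra terms negligible.

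### 3.2 The exact worst-case loss

Put $\rho(R)=\lambda_{\max}(JR)=\max_{b\ne0}\,b^\top Rb/b^\top J^{-1}b$.

**Theorem 2.** *Under Assumptions 1 and 2, for every linearizing transformation:*

*(i) $\widehat\theta$ is regular, with limit law $\mathcal N(0,\mathbb V(R_c))$;*

*(ii) every second-order estimator of $a^\top\theta$ has asymptotic variance at least $a^\top\mathbb V(R_c)a$;*

*(iii) $\mathbb V(J^{-1})\preceq\mathbb V(\Sigma_*)\preceq\mathbb V(R_c)\preceq\rho(R_c)^2\,\mathbb V(J^{-1})$.*

For constant $c$, parts (i) and (ii) are classical in substance; see Dunsmuir (1979). Together with Theorem 1, part (iii) shows that no regular estimator divides the standard errors of $\widehat\theta$ by more than $\rho(R_c)$. The next result shows that this factor cannot be lowered.

**Theorem 3.** *Let all entries of $\Phi$ and $\Sigma_\eta$ be free, and let $q$ satisfy Assumption 2. Fix $0<|\phi|<1$ and $b\in\mathbb R^p\setminus\{0\}$, and put $e_\phi=\phi^2/(1-\phi^2)^3$. Let $\theta^\delta$ be the point $\Phi=\phi I_p$, $\Sigma_\alpha=\delta I_p$.*

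*(i) For every $\delta>0$ and positive definite $R$, the variance that $\mathbb V(R)$ assigns to $b^\top\Phi b$ at $\theta^\delta$ is at least $(b^\top Rb)^2/(e_\phi\delta^2)$.*

*(ii) For every $\epsilon>0$ and all sufficiently small $\delta$, there is an estimator of $b^\top\Phi b$ whose asymptotic variance at $(\theta^\delta,q)$ is at most $(1+\epsilon)(b^\top J^{-1}b)^2/(e_\phi\delta^2)$. It is regular and asymptotically normal at every point satisfying Assumptions 1 and 2.*

*Consequently, the supremum over $\theta$, linear functionals and regular competitors of the ratio of the standard error of $\widehat\theta$ to that of the competitor is exactly $\rho(R_c)$.*

**Remark.** The competitor is tuned to $(\theta^\delta,q)$. Since it is regular everywhere, its gain is not superefficiency. Taking $R=J^{-1}$ in (i) shows that, for these functionals, the bound of Theorem 1 is attained in the limit $\delta\to0$. We do not claim that it is attained at every parameter value.

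For one series with Gaussian innovations, $J=1/2$ and $\Sigma_\zeta=\pi^2/2$, so that $\rho=\pi^2/4$. Knowledge of normality changes this constant. To state the result, take $\theta=(\phi,\operatorname{Var}\alpha_t)$ and put

$$A_r=\frac12\int\frac{\nabla_\theta f\,\nabla_\theta f^\top}{(f+r)^2},\qquad d_r=\frac12\int\frac{\nabla_\theta f}{(f+r)^2}.$$

The QML estimator that imposes the noise variance $r=\pi^2/2$ has asymptotic covariance

$$\mathbb V_{\rm QML}=A_r^{-1}+\pi^4A_r^{-1}d_rd_r^\top A_r^{-1},$$

where $\pi^4$ is the fourth cumulant of $\log\chi_1^2$ (Dunsmuir, 1979; Ruiz, 1994).

**Theorem 4.** *Let $p=1$, $|\phi|<1$ and $\operatorname{Var}\alpha_t>0$. Suppose that $\varepsilon_t$ is known to be standard normal, so that regularity refers only to perturbations of $(\mu,\theta)$. Every regular estimator of $a^\top\theta$ has asymptotic variance at least*

$$a^\top(A_2+16\,d_2d_2^\top)^{-1}a\ \ge\ (3\pi^2/4)^{-2}\,a^\top\mathbb V_{\rm QML}\,a .$$

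*The factor $3\pi^2/4$ between the standard errors of QML and those of regular estimators cannot be lowered uniformly in $\theta$ and $a$.*

### 3.3 Dependence on the dimension

For $0<\lambda<1$, put

$$\gamma(\lambda)=\frac{\max(1-2\lambda,0)}{1-\lambda},\qquad \Gamma_\lambda=\lambda I_p+(1-\lambda)\iota\iota^\top .$$

**Theorem 5.** *Let $\varepsilon_t\sim\mathcal N(0,\Gamma)$ with $\lambda_{\min}(\Gamma)\ge\lambda$, and let $p\ge2$. There are positive constants $k_\lambda,K_\lambda$, depending only on $\lambda$, such that:*

*(i)* $\displaystyle \frac{\pi^2}{4}+\frac1p\sum_{i\ne j}\arcsin^2\Gamma_{ij}\ \le\ \rho(\Sigma_\zeta)\ \le\ \frac{\pi^2(1+\lambda)}{8\lambda}\,p$;

*(ii) $\rho(\Sigma_*)\le K_\lambda\,p^{\gamma(\lambda)}$, and $\rho(\Sigma_*)\le21$ if $\lambda\ge1/2$;*

*(iii) if $\lambda<1/2$ and $\Gamma=\Gamma_\lambda$, then $\rho(\Sigma_*)\ge k_\lambda\,p^{\gamma(\lambda)}(\log p)^{-5/2}$.*

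**Remark.**

(i) If $\lambda\ge1/2$, sign-corrected least squares is within a universal factor of every regular estimator, whatever $p$ and $\theta$. If $\lambda<1/2$, Theorems 2 and 3 show that no second-order estimator, on any linearizing transformation, has this property.

(ii) The threshold has a simple source. A common return factor puts common noise into all log-squared returns. The signs reveal that factor, except on dates when it is so large that they all agree. Under $\Gamma_\lambda$ these dates have probability about $p^{-\lambda/(1-\lambda)}$, which is at most of order $1/p$ exactly when $\lambda\ge1/2$.

## 4 Numerical illustration

At scalar dynamics the variances reduce to familiar ARMA expressions.

**Proposition 1.** *Let Assumption 2 hold and all entries be free. Let $\Phi=\phi I_p$ with $0<\phi<1$, and $\Sigma_\eta=\sigma^2I_p$ with $\sigma>0$. For $r>0$, let $\vartheta\in(0,\phi)$ solve $(\phi-\vartheta)(1-\phi\vartheta)=\vartheta\sigma^2/r$.*

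*(i) If $b$ is a unit eigenvector of $R$ with eigenvalue $r$, then $\mathbb V(R)$ assigns to $b^\top\Phi b$ the variance*

$$\mathcal V(r)=\frac{(1-\phi^2)(1-\phi\vartheta)^2}{(\phi-\vartheta)^2}.$$

*(ii) If $p=1$ and $r=\Sigma_\zeta$, the asymptotic variance of (6) tends, as $m\to\infty$, to*

$$\mathcal V(r)\Big\{1+\frac{\vartheta^2(1-\phi^2)}{(1-\phi\vartheta)^2}\Big\}.$$

The factor in braces tends to $1/(1-\phi^2)$ as $\sigma\to0$. The loss of the unpenalized two-step estimator is therefore unbounded over the parameter space, even for one series.

### 4.1 One series

Table 1 evaluates these formulas at three designs of Jacquier, Polson, and Rossi (1994), with Gaussian innovations whose law is treated as unknown.

**Table 1.** Asymptotic standard deviation of $\sqrt T(\widehat\phi-\phi)$.

| $(\phi,\sigma)$ | Two-step, $m\to\infty$ | Weighted least squares | Bound of Theorem 1 |
|---|---|---|---|
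| $(0.90,\,0.363)$ | 2.34 | 1.40 | 0.94 |
| $(0.95,\,0.260)$ | 1.38 | 0.72 | 0.54 |
| $(0.98,\,0.166)$ | 0.75 | 0.34 | 0.28 |

In the last design, weighting more than halves the standard error. No regular estimator can reduce it by a further 18%.

### 4.2 Many series

Take Gaussian innovations with all correlations equal to $1/2$, and $b=\iota/\sqrt p$. By exchangeability, $b$ is an eigenvector of the three matrices in (1). Its eigenvalue is $2$ for $J^{-1}$ and $\pi^2(p+8)/18$ for $\Sigma_\zeta$, by (10) in the Appendix. It is below $27.1$ for $\Sigma_*$, by the proof of Theorem 5.

Hence, for any fixed $(\phi,\sigma)$, second-order estimators of $b^\top\Phi b$ on uncorrected log-squares have variance at least of order $p^2$, while the sign-corrected estimator has bounded variance. At $(\phi,\sigma)=(0.95,0.26)$, the uncorrected standard deviation is at least $3.3$ for $p=100$ and at least $13.4$ for $p=500$. The corrected one is at most $1.83$ for every $p$.

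## 5 Conclusion

Under Assumptions 1 and 2, the best precision that regular estimators of the volatility dynamics can attain lies between two Whittle covariances, with noise matrices $J^{-1}$ and $\Sigma_*$. The worst-case loss of weighted least squares is exactly $\lambda_{\max}(JR_c)$. At Gaussian innovations, the signs of the returns keep this loss bounded in the dimension down to the threshold $\lambda_{\min}(\Gamma)=1/2$, and not below it.

We have compared limiting variances at each fixed $p$. How large $T$ must be relative to $p$ for these approximations to hold remains open. So does the extension to leverage, where the signs are no longer independent of the volatility process.

## References

Andersen, T.G., Chung, H.-J., and Sørensen, B.E. (1999). Efficient Method of Moments Estimation of a Stochastic Volatility Model: A Monte Carlo Study. *Journal of Econometrics*, **91**, 61–87.

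Bobkov, S.G. (2024). Fisher-type Information Involving Higher Order Derivatives. arXiv:2412.10200.

Brascamp, H.J. and Lieb, E.H. (1976). On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, Including Inequalities for Log Concave Functions, and with an Application to the Diffusion Equation. *Journal of Functional Analysis*, **22**, 366–389.

Brockwell, P.J. and Davis, R.A. (1991). *Time Series: Theory and Methods*, 2nd ed. New York: Springer.

Dhaene, G. and Vergote, O. (2003). Asymptotic Results for GMM Estimators of Stochastic Volatility Models. Discussion Paper 03.06, K.U. Leuven.

Dunsmuir, W. (1979). A Central Limit Theorem for Parameter Estimation in Stationary Vector Time Series and Its Application to Models for a Signal Observed with Noise. *The Annals of Statistics*, **7**, 490–506.

Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound. *Bernoulli*, **1**, 59–79.

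Hannan, E.J. and Rissanen, J. (1982). Recursive Estimation of Mixed Autoregressive-Moving Average Order. *Biometrika*, **69**, 81–94.

Harvey, A.C., Ruiz, E., and Shephard, N. (1994). Multivariate Stochastic Variance Models. *Review of Economic Studies*, **61**, 247–264.

Harvey, A.C. and Shephard, N. (1996). Estimation of an Asymmetric Stochastic Volatility Model for Asset Returns. *Journal of Business & Economic Statistics*, **14**, 429–434.

Jacquier, E., Polson, N.G., and Rossi, P.E. (1994). Bayesian Analysis of Stochastic Volatility Models. *Journal of Business & Economic Statistics*, **12**, 371–389.

Kim, S., Shephard, N., and Chib, S. (1998). Stochastic Volatility: Likelihood Inference and Comparison with ARCH Models. *Review of Economic Studies*, **65**, 361–393.

Lions, P.-L. and Toscani, G. (1995). A Strengthened Central Limit Theorem for Smooth Densities. *Journal of Functional Analysis*, **129**, 148–167.

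Müller, U.K. and Petalas, P.-E. (2010). Efficient Estimation of the Parameter Path in Unstable Time Series Models. *Review of Economic Studies*, **77**, 1508–1539.

Park, S., Serpedin, E., and Qaraqe, K. (2012). Gaussian Assumption: The Least Favorable but the Most Useful. arXiv:1211.4852.

Pitman, E.J.G. (1939). The Estimation of the Location and Scale Parameters of a Continuous Population of Any Given Form. *Biometrika*, **30**, 391–421.

Poignard, B. and Asai, M. (2022). High-Dimensional Sparse Multivariate Stochastic Volatility Models. arXiv:2201.08584.

Ruiz, E. (1994). Quasi-maximum Likelihood Estimation of Stochastic Volatility Models. *Journal of Econometrics*, **63**, 289–306.

Stam, A.J. (1959). Some Inequalities Satisfied by the Quantities of Information of Fisher and Shannon. *Information and Control*, **2**, 101–112.

Tichavský, P., Muravchik, C.H., and Nehorai, A. (1998). Posterior Cramér–Rao Bounds for Discrete-Time Nonlinear Filtering. *IEEE Transactions on Signal Processing*, **46**, 1386–1396.

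## Appendix A. Intermediary results

We use two published inequalities.

**Van Trees inequality** (Gill and Levit, 1995). Consider positive densities, continuously differentiable in $u\in[-n,n]$, with centered scores and Fisher information at most $\bar I$. Let $\varpi(u)=n^{-1}\cos^2(\pi u/2n)$. Every estimator satisfies $\int_{-n}^n\mathbb E_u(\widehat u-u)^2\varpi(u)du\ge(\bar I+\pi^2/n^2)^{-1}$.

**Brascamp–Lieb inequality** (Brascamp and Lieb, 1976, Theorem 4.1). Consider a density proportional to $e^{-U}$, where $U\in C^2$ has a positive definite Hessian. Every $h\in C^1$ with finite variance satisfies $\operatorname{Var}(h)\le\mathbb E[\nabla h^\top(\nabla^2U)^{-1}\nabla h]$.

A *symbol* is a $p\times p$ matrix function that is rational in $e^{i\omega}$ with no pole on the unit circle. Its coefficients decay geometrically. Let $\mathcal T(G)=(G_{t-t'})_{t,t'\le T}$. This matrix has operator norm at most $\sup_\omega\|G(\omega)\|$, and $G\succeq rI_p$ implies $\mathcal T(G)\succeq rI_{pT}$.

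**Lemma 1.** *For symbols $F$ and $G$, $\|\mathcal T(F)\mathcal T(G)-\mathcal T(FG)\|_F=O(1)$. If $F$ is positive definite, then $\|\mathcal T(F)^{-1}-\mathcal T(F^{-1})\|_F=O(1)$.*

*Proof.* Block $(t,t')$ of the first difference is $-\sum_{j\notin[1,T]}F_{t-j}G_{j-t'}$. This is $O(\varrho^{t+t'}+\varrho^{2T-t-t'})$ for some $\varrho<1$. The second difference equals $\mathcal T(F)^{-1}\{I-\mathcal T(F)\mathcal T(F^{-1})\}$. ∎

**Lemma 2.** *The following hold along every local sequence, with $C_k$ and other population values taken along that sequence.*

*(i) $\sum_{k\ge1}\varrho^k\|\widehat C_k-C_k\|_F=O_p(T^{-1/2})$ for every $0<\varrho<1$.*

*(ii) Take finitely many entries of the $\widehat C_k$ with $k\ge1$, and finitely many sample means of bounded Lipschitz functions of $(y^\ell_t,s_t,y^\ell_{t-k},s_{t-k})$. Centered and multiplied by $\sqrt T$, they are jointly asymptotically normal. The limit covariance is the long-run covariance of the summands at $(\theta,q)$, and it is continuous in $\Sigma_\eta\succeq0$.*

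*(iii) If $G$ is a Hermitian symbol with real coefficients and $G_0=0$, then $\sqrt T\sum_{k\ge1}\operatorname{tr}[G_k^\top(\widehat C_k-C_k)]$ is asymptotically centered normal with variance $\frac12\int\operatorname{tr}[\{G(f+R_c)\}^2]$.*

*Proof.* Let $x_t$ be $y^\ell_t-c(s_t)$ minus its expectation, and let $\bar C_k=T^{-1}\sum_{t>k}x_tx_{t-k}^\top$. The process $x_t$ is Gaussian plus independent i.i.d. noise. Its fourth cumulants therefore vanish unless all four dates coincide. For positive lags, the products $x_{it}x_{j,t-k}$ thus have the same covariances as for a Gaussian process. In particular, $\mathbb E\|\bar C_k-C_k\|_F^2=O(1/T)$ uniformly in $k\ge1$.

The averages $T^{-1}\sum_t\mathbf 1\{s_t=s\}x_{t\pm k}$ also have second moments $O(1/T)$, uniformly in $k\ge1$. For the part involving $\alpha$, condition on the signs. For the noise part, each summand is centered and is correlated with at most two others. Expanding $\widehat x_t$ around $x_t$ now gives $\sum_{k\ge1}\varrho^k\|\widehat C_k-\bar C_k\|_F=O_p(1/T)$. This proves (i) and lets us replace $\widehat C_k$ by $\bar C_k$.

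For (ii), replace $\alpha_t$ by $\sum_{j<n}\Phi^j\eta_{t-1-j}$. Each summand changes by a geometrically small amount in $L^2$, uniformly in large $T$ and locally uniformly in $\Sigma_\eta$. Consequently the autocovariances of the summands decay geometrically, and the normalized sum of the truncation errors has variance tending to zero as $n\to\infty$, with the same uniformity.

The truncated summands have a finite dependence range. They have bounded fourth moments because the two noise terms in $x_tx_{t-k}^\top$ are independent. The central limit theorem for finitely dependent arrays applies, and we let $n\to\infty$. Each autocovariance is continuous in the parameters, so the geometric bound gives the stated limit and its continuity.

For (iii), parts (i) and (ii) give normality, the tail of the sum being controlled by (i). With $x$ the stacked sample, $\sum_{k\ge1}\operatorname{tr}(G_k^\top\bar C_k)=x^\top\mathcal T(G)x/(2T)$. The Gaussian variance formula and Lemma 1 give the variance. ∎

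Let $\mathsf n$ and $\mathsf N$ be the standard normal density and distribution function. Put $\psi=-\log\mathsf N$ and $\Lambda(u)=\mathbb E\log(u+e)^2$, where $e\sim\mathcal N(0,1)$.

**Lemma 3.** *We have $\psi''(u)\ge\frac12e^{-u^2/2}$ for all $u$, $\Lambda'(u)\ge2u/(1+u^2)$ for $u\ge0$, and $\int_{\mathbb R}\Lambda'(u)^2du=2\pi^{3/2}$.*

*Proof.* Differentiation gives $\psi''=\mathsf n\,(u\mathsf N+\mathsf n)/\mathsf N^2$. Also

$$\mathsf N(u)^2=\int_{-\infty}^u2\mathsf N\mathsf n\le\sqrt{2/\pi}\int_{-\infty}^u\mathsf N=\sqrt{2/\pi}\,\{u\mathsf N(u)+\mathsf n(u)\}.$$

This gives the first claim.

The variable $(u+e)^2$ is a mixture of $\chi^2_{1+2P}$ variables, with $P$ Poisson of mean $u^2/2$. Since $\mathbb E\log\chi^2_{j+2}-\mathbb E\log\chi^2_j=2/j$,

$$\Lambda'(u)=u\,\mathbb E\frac{2}{1+2P}=2e^{-u^2/2}\int_0^ue^{t^2/2}dt=2\int_0^\infty e^{-t^2/2}\sin(ut)\,dt .$$

The last equality holds because both sides solve $y'=2-uy$ with $y(0)=0$. Jensen's inequality applied to the first expression gives the second claim. Plancherel's identity applied to the last gives the third. ∎

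## Appendix B. Derivative formulas

**The score.** Stack the $\alpha_t$, $z_t$ and $s_t$ into $A$, $Z$ and $S$. The data are $Y=(A+Z,S)$. Let $\varphi$ be the density of $A\sim\mathcal N(0,V)$, where $V=\mathcal T(f)$, and let $\mathbf q=\prod_tq(z_t,s_t)$. The density of $Y$ is the convolution $L=\varphi*\mathbf q$ in the continuous variable. Put $H=\nabla^2L/L$. By the heat equation, the score for a change $\dot V$ of $V$ is $\frac12\operatorname{tr}(\dot VH)$.

**Lemma 4.** *Let $B$ be a symmetric $pT\times pT$ matrix. Put $W=V+I_T\otimes J^{-1}$, $M=W^{-1}BW^{-1}$ and $\Upsilon_t=J^{-1}(\nabla^2q/q)(z_t,s_t)J^{-1}$. Then the diagonal blocks of $H$ satisfy $H_{tt}=\mathbb E[(\nabla^2q/q)(z_t,s_t)\mid Y]$, and*

$$\tfrac12\operatorname{tr}(BH)=\mathbb E\Big[Q+\tfrac12\sum_t\operatorname{tr}(M_{tt}\Upsilon_t)\ \Big|\ Y\Big].\tag{7}$$

*Here $\mathbb E\Upsilon_t=0$, and $Q$ is a variable with $\mathbb E[Q\mid z_t,s_t]=0$ for every $t$ and*

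$$\mathbb EQ^2=\tfrac12\operatorname{tr}[(W^{-1}B)^2]-\tfrac12\sum_t\operatorname{tr}[(M_{tt}J^{-1})^2].\tag{8}$$

*Proof.* The derivatives of $\varphi$ are bounded, and those of $\mathbf q$ up to order two are integrable. Thus $\mathbb E\Upsilon_t=0$, and derivatives of $L$ may be placed on either factor:

$$H=\mathbb E\Big[\frac{\nabla^2\varphi}{\varphi}\,\Big|\,Y\Big]=\mathbb E\Big[\frac{\nabla\varphi}{\varphi}\frac{\nabla\mathbf q^\top}{\mathbf q}\,\Big|\,Y\Big]=\mathbb E\Big[\frac{\nabla^2\mathbf q}{\mathbf q}\,\Big|\,Y\Big].\tag{9}$$

The last expression gives the formula for $H_{tt}$.

Let $\mathbf R=I_T\otimes J^{-1}$, and stack the vectors $U_t=J^{-1}\xi_t$ into $U$. They are independent and centered, with covariance $J^{-1}$. Expand $WHW=(V+\mathbf R)H(V+\mathbf R)$. Use the first expression in (9) for $VHV$, the second for the cross terms, and the third for $\mathbf RH\mathbf R$. This gives

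$$WHW=\mathbb E\big[AA^\top-V+AU^\top+UA^\top+\mathbf R(\nabla^2\mathbf q/\mathbf q)\mathbf R\mid Y\big].$$

The last matrix has off-diagonal blocks $U_tU_{t'}^\top$ and diagonal blocks $\Upsilon_t$. Since $\operatorname{tr}(BH)=\operatorname{tr}(MWHW)$, we obtain (7) with

$$Q=\tfrac12\{A^\top MA-\operatorname{tr}(MV)\}+A^\top MU+\sum_{t<t'}U_t^\top M_{tt'}U_{t'} .$$

Each term has mean zero given any one pair $(z_t,s_t)$. The three terms are uncorrelated. Their variances are

$$\tfrac12\operatorname{tr}[(MV)^2],\qquad \operatorname{tr}(MVM\mathbf R),\qquad \tfrac12\operatorname{tr}[(M\mathbf R)^2]-\tfrac12\sum_t\operatorname{tr}[(M_{tt}J^{-1})^2].$$

These add up to (8). ∎

**Gaussian innovations.** Here $\xi_{it}=\{\varepsilon_{it}(\Gamma^{-1}\varepsilon_t)_i-1\}/2$, and

$$J=\tfrac14(I_p+\Gamma\circ\Gamma^{-1}),\qquad J\iota=\tfrac12\iota,\qquad(\Sigma_\zeta)_{ij}=2\arcsin^2\Gamma_{ij}.\tag{10}$$

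The first formula follows from Isserlis' identity, and the second from $\Gamma\Gamma^{-1}=I_p$. The third is the sum of the series $\sum_{n\ge1}(n-1)!\,\Gamma_{ij}^{2n}/\{n(1/2)_n\}$ of Harvey, Ruiz, and Shephard (1994).

For $p=1$, let $\mathrm{He}_2=\varepsilon_t^2-1$ and $\mathrm{He}_4=\varepsilon_t^4-6\varepsilon_t^2+3$. These are orthogonal, with variances $2$ and $24$. Then

$$\xi_t=\tfrac12\mathrm{He}_2,\qquad\Upsilon_t=4q''/q=\varepsilon_t^4-4\varepsilon_t^2+1=\mathrm{He}_4+2\mathrm{He}_2.\tag{11}$$

## Appendix C. Proofs

### Proof of Theorem 1

Assume $a\ne0$. Write $\mathbb I$ and $\mathbb V$ for (2) at $R=J^{-1}$. Take $v=\mathbb Va/(a^\top\mathbb Va)$, so that $a^\top v=1$ and $v^\top\mathbb Iv=1/(a^\top\mathbb Va)$. Put $\Delta=\Delta_v$.

*Choice of the path.* Let $g_\Delta=\operatorname{tr}(\Delta\nabla^2q)/(2q)$, a centered element of $L^2(q)$. By Cauchy–Schwarz, $e^{z_i/2}$ times any derivative of $q$ of order at most two is integrable. Two integrations by parts give

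$$\mathbb E[g_\Delta\, s_ie^{z_i/2}]=\tfrac18\Delta_{ii}\,\mathbb E[s_ie^{z_i/2}]=0.$$

Smooth compactly supported functions are dense in $L^2(q)$. A dense linear subspace meets a closed subspace of finite codimension in a dense subset of it. So for every $\epsilon>0$ there is $g\in\mathcal G$ with $\|g-g_\Delta\|_{L^2(q)}\le\epsilon$. Consider the path (4).

As $\tau\to0$, $q_\tau/q\to1$ uniformly, and $\nabla q_\tau/q_\tau$ and $\nabla^2q_\tau/q_\tau$ converge in $L^2(q)$. Hence $J_\tau\to J$, and $\mathbb E_\tau\|\Upsilon_t\|_F^2$ stays bounded. The function

$$r_\tau=\frac{g}{1+\tau g}-\frac{\operatorname{tr}(\Delta\nabla^2q_\tau)}{2q_\tau}$$

is centered under $q_\tau$, with $L^2(q_\tau)$ norm at most $\epsilon+o(1)$.

*The information along the path.* The score at $\tau$ is

$$\tfrac12\operatorname{tr}(\dot VH)+\sum_t\mathbb E_\tau\Big[\frac{g}{1+\tau g}(z_t,s_t)\,\Big|\,Y\Big].$$

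By the formula for $H_{tt}$ in Lemma 4, it equals

$$\tfrac12\operatorname{tr}(BH)+\sum_t\mathbb E_\tau[r_\tau(z_t,s_t)\mid Y],\qquad B=\dot V+I_T\otimes\Delta .$$

By (7) the score is centered. Conditional expectation contracts $L^2$, and the pairs $(z_t,s_t)$ are independent. By (7) and (8), the Fisher information $I_T(\tau)$ therefore satisfies

$$I_T(\tau)^{1/2}\le\Big\{\tfrac12\operatorname{tr}[(W^{-1}B)^2]\Big\}^{1/2}+\mathrm{const}\,\Big\{\sum_t\|M_{tt}\|_F^2\Big\}^{1/2}+\sqrt T\,\{\epsilon+o(1)\}.\tag{12}$$

At $\tau=0$ we have $W=\mathcal T(f+J^{-1})$ and $B=\mathcal T(\dot f_v+\Delta)$. Lemma 1 gives

$$\frac1{2T}\operatorname{tr}[(W^{-1}B)^2]\to v^\top\mathbb Iv,\qquad\|M-\mathcal T(G^v)\|_F=O(1).$$

The diagonal blocks of $\mathcal T(G^v)$ vanish by (3). Thus $\sum_t\|M_{tt}\|_F^2=O(1)$.

As $\tau\to0$, the symbols of $W$ and $B$ converge uniformly. So $W^{-1}$, $B$ and $M$ converge in operator norm, uniformly in $T$. It follows from (12) that, for every $n$,

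$$\limsup_{T\to\infty}\ \sup_{|\tau|\le n/\sqrt T}I_T(\tau)/T\le\bar I:=\{(v^\top\mathbb Iv)^{1/2}+\epsilon\}^2 .$$

*The risk bound.* Put $u=\sqrt T\tau$, and let $\widehat u$ be $\sqrt T(\widehat\beta_T-a^\top\theta)$ clipped to $[-n,n]$. Then $(\widehat u-u)^2\le\min\{T(\widehat\beta_T-a^\top\theta_\tau)^2,4n^2\}$. The van Trees inequality gives

$$\liminf_{T\to\infty}\int_{-n}^n\mathbb E_\tau\min\{T(\widehat\beta_T-a^\top\theta_\tau)^2,4n^2\}\,\varpi(u)\,du\ge\frac1{\bar I+\pi^2/n^2}.$$

Letting $n\to\infty$ and $\epsilon\to0$ proves the first claim. For a regular estimator, dominated convergence shows that the left side is at most the second moment of the limit law. If that moment is finite, subtract the limiting mean divided by $\sqrt T$ from the estimator to obtain the bound on the variance. ∎

### Proof of Theorem 2

Write $F=f+R_c$.

(i) Let $\theta_T$ be the parameter along a local sequence. Lemma 2 gives $\widetilde\theta-\theta_T=O_p(T^{-1/2})$, and Chebyshev's inequality gives $\widetilde R\to R_c$ in probability.

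The symbols $G^j$ depend continuously on $(\theta,R)$. Locally, they extend analytically and boundedly to a common annulus around the unit circle. Hence $\sup_k\varrho^{-k}\|\widetilde G^j_k-G^j_k\|_F=o_p(1)$ for some $\varrho<1$. By (3),

$$\sum_{k\ge1}\operatorname{tr}[(G^j_k)^\top\partial_lC_k]=\tfrac12\int\operatorname{tr}(G^j\partial_lf)=\tfrac12\int\operatorname{tr}(G^jFG^lF)=\mathbb I(R_c)_{jl}.\tag{13}$$

Expand $C_k(\widetilde\theta)$ around $\theta_T$ in Step 3. By (13) the linear term cancels $\widetilde\theta-\theta_T$. Using Lemma 2(i), we obtain

$$\sqrt T(\widehat\theta-\theta_T)=\mathbb V(R_c)\Big(\sqrt T\sum_{k\ge1}\operatorname{tr}\big[(G^j_k)^\top\{\widehat C_k-C_k(\theta_T)\}\big]\Big)_j+o_p(1).$$

By Lemma 2(iii) and (13), the vector in parentheses converges in law to $\mathcal N(0,\mathbb I(R_c))$.

(ii) Let $G_k$ be the gradient of $\mathcal H$ in its lag-$k$ argument, and put $G_{-k}=G_k^\top$. Differentiating (5) in $R'$ gives $G_0=0$. Differentiating in $\theta'$ gives $a^\top v=\frac12\int\operatorname{tr}[G(\dot f_v+\Delta_v)]$. By Cauchy–Schwarz,

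$$(a^\top v)^2\le\tfrac12\int\operatorname{tr}[(GF)^2]\cdot v^\top\mathbb I(R_c)v .$$

The first factor is the asymptotic variance, by Lemma 2(iii) and the delta method. The latter applies because $\widehat C_0$ is also $\sqrt T$-consistent under the fourth-moment assumption. Take $v=\mathbb V(R_c)a$.

(iii) For Hermitian $B$ and $0\preceq P\preceq P'$, we have $\operatorname{tr}(PBPB)\le\operatorname{tr}(P'BPB)\le\operatorname{tr}(P'BP'B)$. By (1) and $\rho(R_c)\ge1$,

$$f+J^{-1}\preceq f+\Sigma_*\preceq f+R_c\preceq\rho(R_c)(f+J^{-1}).$$

Invert these inequalities, apply the trace inequality in (2) for each $\Delta$, and minimize. ∎

### Proof of Theorem 3

(i) Put $\bar k=\phi^2/(1-\phi^2)$. The variance formula for the geometric distribution gives $\sum_{k\ge1}(k-1-\bar k)^2\phi^{2k-2}=e_\phi$. Let $r=Rb$, and take the direction $v$ defined by

$$\dot\Phi=rr^\top,\qquad\dot\Sigma_\alpha=-(1+\bar k)\delta\phi^{-1}rr^\top .$$

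Then $\dot C_k=\delta(k-1-\bar k)\phi^{k-1}rr^\top$ for $k\ge1$. Choose $\Delta=-\dot\Sigma_\alpha$ in (2) and use $f+R\succeq R$. Parseval's identity gives

$$v^\top\mathbb I(R)v\le\sum_{k\ge1}\operatorname{tr}[(R^{-1}\dot C_k)^2]=e_\phi\delta^2(b^\top Rb)^2 .$$

The derivative of $b^\top\Phi b$ in this direction is $(b^\top Rb)^2$. The claim follows from $a^\top\mathbb V(R)a\ge(a^\top v)^2/v^\top\mathbb I(R)v$.

(ii) We first improve the sample autocovariances and then combine them. The $\widehat C_k$ are computed with constant $c$, and $x_t=y_t^\ell-\mathbb Ey_t^\ell$.

Let $\chi(z,s)=\sum_jc_j(s)e^{iu_j^\top z}$ be a finite sum whose terms come in conjugate pairs. By uniqueness of Fourier transforms, such functions are dense among the real functions in $L^2(q)$. Put $\chi_{jt}=c_j(s_t)e^{iu_j^\top y^\ell_t}$ and $\chi_t=\sum_j\chi_{jt}$. Let $n_j=\mathbb E\chi_{jt}$, and let $\widehat n_j$ be the corresponding sample mean.

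Since $(\alpha_t)$ is Gaussian, at every parameter value and for every innovation law,

$$\mathbb E[\chi_t\chi_{t-k}]=\sum_{j,l}n_jn_l\exp(-u_j^\top C_ku_l),\qquad k\ge1 .$$

Therefore

$$\check c_k=b^\top\widehat C_kb+\frac1T\sum_{t>k}\chi_t\chi_{t-k}-\sum_{j,l}\widehat n_j\widehat n_l\exp(-u_j^\top\widehat C_ku_l)$$

estimates $b^\top C_kb$. By Lemma 2(ii) and the delta method, it is regular and asymptotically normal everywhere. Up to a constant and $o_p(T^{-1/2})$, it is the sample mean of

$$(b^\top x_t)(b^\top x_{t-k})+\chi_t\chi_{t-k}-\sum_{j,l}e^{-u_j^\top C_ku_l}\big\{\chi_{jt}n_l+n_j\chi_{l,t-k}-n_jn_l(u_j^\top x_t)(u_l^\top x_{t-k})\big\}.$$

By Lemma 2(ii), the long-run covariances of these variables at $\theta^\delta$ converge, as $\delta\to0$, to their values for $\alpha\equiv0$. In that case $x_t=\zeta_t:=z_t-\mathbb Ez_t$, and integration by parts gives $\bar b:=\sum_jiu_jn_j=\mathbb E\nabla\chi=\mathbb E[\chi\xi_t]$. Up to a constant, the last display becomes

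$$(b^\top\zeta_t)(b^\top\zeta_{t-k})-(\bar b^\top\zeta_t)(\bar b^\top\zeta_{t-k})+(\chi_t-\mathbb E\chi_t)(\chi_{t-k}-\mathbb E\chi_t).$$

These variables are uncorrelated for distinct pairs $(t,k)$ and have a common variance $\nu_\chi$. As $\chi\to b^\top J^{-1}\xi_t$ in $L^2(q)$, we have $\bar b\to b$ and $\operatorname{Var}(\chi_t)\to b^\top J^{-1}b$. Hence $\nu_\chi\to(b^\top J^{-1}b)^2$.

Now fix $K\ge2$. Put $e_k=(k-1-\bar k_K)\phi^{k-1}$, where $\bar k_K$ is chosen so that $\sum_{k=1}^Ke_k\phi^{k-1}=0$. Let $E_K=\sum_{k=1}^Ke_k^2$, which tends to $e_\phi$. Define

$$\check\beta=b^\top\widetilde\Phi b+\frac1{\delta E_K}\sum_{k=1}^Ke_k\big(\check c_k-b^\top\widetilde\Phi^{k-1}\widehat C_1b\big),\qquad\widetilde\Phi=\widehat C_2\widehat C_1^{-1}.$$

The weights are constants, and each bracket vanishes at the population moments of every model. So $\check\beta$ is regular and asymptotically normal everywhere.

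At $\theta^\delta$, the differential of $\Phi^{k-1}C_1$ is $\delta(k-1)\phi^{k-1}d\Phi+\phi^{k-1}dC_1$. We have $\sum_ke_k\phi^{k-1}=0$ and $\sum_ke_k(k-1)\phi^{k-1}=E_K$. The first-order errors of the terms $b^\top\widetilde\Phi^{k-1}\widehat C_1b$ therefore cancel that of $b^\top\widetilde\Phi b$, and only the errors of the $\check c_k$ remain. The asymptotic variance is $\{\nu_\chi+o(1)\}/(E_K\delta^2)$ as $\delta\to0$. Choose $\chi$ and $K$ first, and then $\delta$.

For the final assertion, Theorems 1 and 2 give the upper bound. Parts (i) and (ii), with $b$ maximizing $b^\top R_cb/b^\top J^{-1}b$, give the lower bound. ∎

### Proof of Theorem 4

Lemmas 1 and 4 do not require $\phi\ne0$. Fix $v$, put $G_0=2v^\top d_2$, and take the path $(\mu-2G_0\tau,\ \theta+\tau v)$. Its score is $\frac12\operatorname{tr}(\dot VH)-2G_0\sum_t\mathbb E[\xi_t\mid Y]$. By (7) with $B=\dot V$, and by (11), this is the conditional expectation of

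$$Q+\sum_t\big\{\tfrac12M_{tt}\,\mathrm{He}_4(\varepsilon_t)+(M_{tt}-G_0)\,\mathrm{He}_2(\varepsilon_t)\big\}.$$

As in the proof of Theorem 1, Lemma 1 gives $T^{-1}\sum_t(M_{tt}-G_0)^2\to0$, uniformly over $|\tau|\le n/\sqrt T$. The variable $Q$ is orthogonal to the sum. By (8), the information per observation is asymptotically at most

$$v^\top A_2v-2G_0^2+6G_0^2=v^\top(A_2+16d_2d_2^\top)v .$$

The van Trees argument used for Theorem 1 gives the first bound.

Cauchy–Schwarz and $f\ge0$ give $d_rd_r^\top\preceq A_r/(2r^2)$. Hence $A_2+16d_2d_2^\top\preceq3A_2$ and $\mathbb V_{\rm QML}\preceq3A_{\pi^2/2}^{-1}$. Also $A_2\preceq(\pi^2/4)^2A_{\pi^2/2}$. These three inequalities give the second bound.

For sharpness, take $\phi=0$ and estimate $\delta=\operatorname{Var}\alpha_t$. The QML variance is $2(\delta+\pi^2/2)^2+\pi^4$, which tends to $3\pi^4/2$ as $\delta\to0$.

Since $\mathbb Ey_t^4=3e^\delta(\mathbb Ey_t^2)^2$ at every parameter value, the logarithm of one third of the sample kurtosis also estimates $\delta$. It is regular, because the truncation argument of Lemma 2 applies to $y_t^2$ and $y_t^4$. At $\phi=0$ the data are i.i.d., and as $\delta\to0$ its influence function tends in $L^2$ to $\mathrm{He}_4/3$, with variance $8/3$. The ratio of variances tends to $9\pi^4/16$. ∎

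### Proof of Theorem 5

By (10) and the Schur product theorem,

$$\lambda_{\max}(J)\le(1+1/\lambda)/4,\qquad\iota^\top J^{-1}\iota=2p.\tag{14}$$

(i) For the lower bound, take $b=\iota$ in the definition of $\rho$ and use (10). For the upper bound, use (14) and $\operatorname{tr}\Sigma_\zeta=p\pi^2/2$.

(ii) The case $\lambda>1/2$ is contained in the case $\lambda=1/2$. So let $\lambda\le1/2$ and $\kappa=(1-\lambda)/\lambda\ge1$. Then $\gamma(\lambda)=1-1/\kappa$.

Let $P=(\Gamma/\lambda-I_p)^{1/2}$. Write $\varepsilon_t=\sqrt\lambda\,(w+e)$, where $w=PX$ and $X,e$ are independent standard normal vectors. Each $w_i$ has variance $\kappa$, so $P^2\preceq\kappa pI_p$. Up to a constant,

$$z_{it}=\Lambda(w_i)+\nu_i .$$

Given $w$, the $\nu_i$ are independent and centered, and $\mathbb E\nu_i^2\le\pi^2/2$. For a unit vector $b$, put $\Theta_b=\mathbb E\operatorname{Var}(\sum_ib_i\Lambda(w_i)\mid s_t)$. The triangle inequality gives

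$$\big|(b^\top\Sigma_*b)^{1/2}-\Theta_b^{1/2}\big|\le\pi/\sqrt2 .\tag{15}$$

Given $s_t=s$, the vector $X$ has density proportional to $\exp\{-\|X\|^2/2-\sum_i\psi(s_iw_i)\}$. Let $\Omega=\operatorname{diag}(\psi''(s_iw_i))$. The Hessian of the potential is

$$\mathcal K=I_p+P\Omega P\succeq P\{\Omega+I_p/(\kappa p)\}P .$$

This says that $\{\Omega+I_p/(\kappa p)\}^{1/2}P\mathcal K^{-1/2}$ has operator norm at most one. Transposing gives $P\mathcal K^{-1}P\preceq\{\Omega+I_p/(\kappa p)\}^{-1}$. The Brascamp–Lieb inequality, averaged over $s$, therefore yields

$$\Theta_b\le\sum_ib_i^2\ \mathbb E\,\frac{\Lambda'(w_i)^2}{\psi''(s_{it}w_i)+1/(\kappa p)} .$$

For positive $x,y$ we have $x+y\ge x^{1/\kappa}y^{1-1/\kappa}$. By Lemma 3, the denominator is thus at least $2^{-1/\kappa}e^{-w_i^2/(2\kappa)}(\kappa p)^{-\gamma(\lambda)}$. This exponential cancels the one in the density of $w_i$, and

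$$\Theta_b\le\frac{2^{1/\kappa}(\kappa p)^{\gamma(\lambda)}}{\sqrt{2\pi\kappa}}\int_{\mathbb R}\Lambda'(u)^2du=2^{1/\kappa}\pi\sqrt{2/\kappa}\;(\kappa p)^{\gamma(\lambda)} .$$

Together with (14) and (15), this proves the general bound. For $\kappa=1$ it gives

$$\lambda_{\max}(\Sigma_*)\le\big\{\pi/\sqrt2+(2\sqrt2\pi)^{1/2}\big\}^2<27.1,\qquad\rho(\Sigma_*)<\tfrac34\times27.1<21 .$$

(iii) Now $\kappa>1$, and all the $w_i$ equal one variable $w\sim\mathcal N(0,\kappa)$. Put $u_0=\sqrt{2\log p}>1$ and $\mathcal U=[u_0,u_0+1/u_0]$. On $\mathcal U$:

- $\mathbb P(s_t=\iota\mid w)\ge1-\frac p2e^{-u_0^2/2}=\frac12$;
- the density of $w$ is at least $(2\pi\kappa)^{-1/2}e^{-3/(2\kappa)}p^{-1/\kappa}$;
- $\Lambda'\ge1/(2u_0)$, by Lemma 3.

The last fact gives $\int_{\mathcal U}(\Lambda(u)-x)^2du\ge u_0^{-5}/48$ for every real $x$. Take $b=\iota/\sqrt p$ and keep only the event $s_t=\iota$. Then

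$$\Theta_b\ge p\,\min_x\mathbb E\big[(\Lambda(w)-x)^2\mathbf 1\{s_t=\iota\}\big]\ge\mathrm{const}_\lambda\;p^{1-1/\kappa}(\log p)^{-5/2}.$$

This diverges with $p$. By (15) and $\rho(\Sigma_*)\ge b^\top\Sigma_*b/2$, the claim holds for large $p$. The remaining values of $p$ are covered by $\rho(\Sigma_*)\ge1$, after decreasing $k_\lambda$. ∎

### Proof of Proposition 1

(i) Rotate coordinates in (2) so that $R$ is diagonal and $b$ is the first basis vector. Since $f$ is a multiple of $I_p$, the integrand splits into a sum over the entries of $\dot f_v+\Delta$. The $(1,1)$ entry depends only on the $(1,1)$ entries of $\dot\Phi$, $\dot\Sigma_\eta$ and $\Delta$, and these affect no other entry. The problem thus reduces to $p=1$.

There, $f+r$ is the spectral density of the ARMA process $x_t-\phi x_{t-1}=u_t-\vartheta u_{t-1}$, where $\operatorname{Var}(u_t)=\sigma_u^2=\phi r/\vartheta$. The map $(\phi,\sigma^2,r)\mapsto(\phi,\vartheta,\sigma_u^2)$ is a smooth reparametrization. The expression $\mathcal V(r)$ is the $\phi$ entry of the inverse Gaussian ARMA(1,1) information (Brockwell and Davis, 1991, Section 8.8).

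(ii) Let $x^{(m)}_t$ be the linear predictor of $x_t$ from $m$ lags. By (6), the estimation error is, to first order, the sample mean of $(u_t-\vartheta u_{t-1})x^{(m)}_{t-1}$ divided by $\operatorname{Var}(x^{(m)}_t)$. By Lemma 2(iii), we may compute its variance as if $x_t$ were Gaussian. After reindexing, the summands are the martingale differences $u_t(x^{(m)}_{t-1}-\vartheta x^{(m)}_t)$. The asymptotic variance is therefore

$$\sigma_u^2\operatorname{Var}\big(x^{(m)}_{t-1}-\vartheta x^{(m)}_t\big)\big/\operatorname{Var}\big(x^{(m)}_t\big)^2 .$$

As $m\to\infty$, $x^{(m)}_t$ converges in $L^2$ to $x_t-u_t$. This is an AR(1) process with coefficient $\phi$ and variance $(\phi-\vartheta)^2\sigma_u^2/(1-\phi^2)$. The limit of the variance is $(1-\phi^2)(1-2\phi\vartheta+\vartheta^2)/(\phi-\vartheta)^2$, which is the stated expression. ∎
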